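\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\tick}{{\checkmark}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}

\title{A Short Proof of the Decidability Border for\\
Perfect Timed Channels in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdulla, Atig and Krishna studied discrete timed automata that exchange
ageing messages over perfect FIFO channels. They proved that, without
global clocks, reachability is in $\EXPTIME$ for two automata and one
unidirectional channel, and undecidable for three one-clock automata and
two channels. We give a short proof of this theorem. Both halves come
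from one criterion, stated in terms of the dates of reads and writes, for
runs of the separate automata to fit together. The proof also shows that
the decidable case is $\PSPACE$-complete when constants are written in
binary. We add short proofs of the two other results of their paper: one
global clock makes the case of two automata undecidable, and
bounded-context reachability is decidable, even with global clocks. None
of the proofs uses pushdown or multistack automata.
\end{abstract}

\section{Introduction}

Finite automata that communicate over perfect FIFO channels can simulate
Turing machines \cite{BZ83}, but their reachability problem is decidable
when the network has no undirected cycle \cite{Pachl,LMP08}. Abdulla, Atig
and Krishna \cite{AAK} asked what survives when the processes are discrete
timed automata and a reader can test the age of a message. They call this
model \emph{communicating timed automata} (CTA). Their main theorem
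locates the border for acyclic networks without global clocks:
reachability is decidable, in $\EXPTIME$, for two automata, and
undecidable for three automata with one clock each.

We reprove this theorem as Theorems~\ref{thm:three} and~\ref{thm:two}. The
proof does not follow the contents of the channels through a run. It looks
at the run of each automaton separately and uses the fact that the age of
the $k$th message, when it is read, is the date of the $k$th read minus
the date of the $k$th write (Lemma~\ref{lem:match}). With three automata,
we let them handle the $k$th instruction of a two-counter machine at the
dates
\[
  k-v_1(k), \qquad k, \qquad k+v_2(k),
\]
where $v_i(k)$ is the value of counter $i$ after that instruction. The
instruction itself is the message, and its ages on the two channels are
the two counter values. With two automata, we pair the $k$th write with
the $k$th read and bound the difference of their dates by the pigeonhole
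principle. What remains is a search in a finite graph.

This gives a $\PSPACE$ algorithm, and the one-counter version of the first
construction gives a matching lower bound. That closes the gap between
$\mathsf{NP}$-hardness and $\EXPTIME$ left in \cite{AAK}. We also give
direct proofs of the two remaining theorems of \cite{AAK};
Table~\ref{tab} lists all four.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|l|}
\hline
Automata & Channels & Global clocks & Reachability & Proof\\
\hline
2, acyclic & 1 & 1 & undecidable & Theorem~\ref{thm:global}\\
3, acyclic, one clock each & 2 & 0 & undecidable & Theorem~\ref{thm:three}\\
2, acyclic & 1 & 0 & $\PSPACE$-complete & Theorem~\ref{thm:two}\\
any, bounded context & any & any & decidable & Theorem~\ref{thm:context}\\
\hline
\end{tabular}
\caption{The results. Time is discrete and constants are binary.}
\label{tab}
\end{table}

\paragraph*{Related Work}
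Reading the time lag between two processes as a counter is not our idea.
It goes back to Krcal and Yi \cite{KY06} and to Clemente, Herbreteau,
Stainer and Sutre \cite{CHSS13}, whose messages have no ages, and it
underlies \cite{AAK}. What we simplify is the constructions built on this
idea and their correctness proofs.

The undecidability proof of \cite{AAK} changes a counter by running two
automata at different speeds, and so does ours. That proof has separate
widgets for each kind of instruction and each counter, extra messages for
zero tests, a case analysis of which automaton is ahead, and further
arguments for the other orientations of the channels. Here one rule and
one identity cover all instructions and all orientations. The decidability
proof of \cite{AAK} splits the lag between a finite control and a stack,
and then appeals to pushdown reachability. Our graph in
Section~\ref{sec:two} is in essence their one-counter automaton. Its
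correctness is read off Lemma~\ref{lem:match}, and the classical
hill-cutting argument for one-counter automata (see \cite{VP75}) replaces
the stack.

Clemente \cite{Cle18} classifies all topologies, in dense time and with
richer constraints, which gives a second proof of the border. For
undecidability he simulates channel emptiness tests by age tests and
invokes the simulation of counter machines in \cite{CHSS13}. For
decidability he passes through a desynchronised semantics, a rendezvous
semantics and register automata with counters. We need none of these
intermediate models, and we do not recover his more general theorem.
Lemma~\ref{lem:match} takes the view of a run that is familiar from timed
message sequence charts \cite{CM06}. Scheduling writers before readers
within a time unit is also used in \cite{CHSS13}.

The bounded-context theorem of \cite{AAK}, like its untimed ancestor
\cite{LMP08}, rests on the decidability of bounded-phase multistack
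systems. A direct algorithm for the untimed case is given in
\cite{HLMS12}. We compute predecessors of recognisable sets instead. Such
sets were used for channel systems by Pachl \cite{Pachl}, and Seth
\cite{Seth10} computes regular predecessor sets for bounded-phase
multistack systems.

\section{Preliminaries}

\paragraph*{Timed automata}
Clocks take values in $\Nat=\{0,1,\dots\}$. A guard is a conjunction of
constraints $x\bowtie k$, where $x$ is a clock, $k\in\Nat$ and
${\bowtie}\in\{<,\le,=,\ge,>\}$. A \emph{timed automaton} has finitely
many locations, some of them initial, and finitely many clocks and
transitions. A transition leads from one location to another and carries a
guard, an operation and a set of clocks to reset. A \emph{step} is either
a \emph{tick} $\tick$, which is always possible and adds $1$ to every
clock, or a transition whose guard holds, which takes no time.

A \emph{local run} is a finite sequence of steps from an initial location
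with all clocks $0$. In a local run the operations are only labels. Its
\emph{duration} is its number of ticks, and the \emph{date} of a
transition is the number of ticks before it.

\paragraph*{Region automata}
Throughout, $K$ is the largest integer constant in the instance at hand,
including its target. No test distinguishes two values above $K$, so we
may replace all such clock values by $\infty$. This turns a timed
automaton $A$ with $\ell$ locations and $n$ clocks into a graph $\Reg(A)$
with $\ell(K+2)^n$ vertices, whose paths from initial vertices correspond
to the local runs of $A$. It is the discrete form of the region
construction \cite{AD94}.

\section{Communicating Timed Automata}

A CTA consists of finitely many timed automata, a finite message alphabet
$\Sigma$ and finitely many FIFO channels, each directed from a writer to a
reader. A clock is either private to one automaton or \emph{global}, in
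which case every automaton may test and reset it. There are three kinds of
operations.
\begin{enumerate}
\item $\nop$ leaves the channels alone.
\item $c!a$, available to the writer of $c$, appends the message
  $a\in\Sigma$ to $c$ with age $0$.
\item $c?(a\in I)$, available to the reader of $c$, removes the oldest
  message of $c$. It requires this message to be $a$ and its age to lie in
  the interval $I\subseteq\Nat$, which may be unbounded.
\end{enumerate}

\paragraph*{Configurations and runs}
A configuration gives the locations, the clock values and the contents of
the channels, with ages. A \emph{run} starts in initial locations, with
all clocks $0$ and all channels empty. Each of its steps is a transition
of one automaton, or a tick that adds $1$ to all clocks and all ages.

\paragraph*{The reachability problem}
We ask whether some run reaches a given \emph{target}. A target is either
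a complete configuration or a \emph{location target}, which prescribes the
locations of some of the automata and nothing else. This covers both forms
of reachability mentioned in \cite{AAK}. Each theorem below holds for each
of the two kinds of target.

\section{Acyclic CTA}

A CTA is \emph{acyclic} if its channels, taken as undirected edges between
the automata, form a forest. Suppose there are no global clocks. Then a
run projects to a local run of each automaton, by keeping the ticks and
the transitions of that automaton. Call a family of local runs, one for
each automaton, \emph{matched} if the following holds for every channel
$c$ and every $k$:
\begin{quote}
if the $k$th read on $c$ is $c?(a\in I)$ and has date $t$, then the $k$th
write on $c$ exists, is $c!a$, and has a date $t'$ with $t-t'\in I$.
\end{quote}

\begin{lemma}\label{lem:match}
In an acyclic CTA without global clocks, local runs of equal duration, one
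for each automaton, are the projections of a run if and only if they are
matched.
\end{lemma}

\begin{proof}
In a run the $k$th read removes the $k$th message written, so the
projections are matched. Conversely, number the automata so that the
writer of each channel precedes its reader. For each date in turn, let the
automata perform their transitions of that date one automaton after
another, in this order, and put a tick between consecutive dates. The
guards hold because all clocks are private. Since $t-t'\ge0$, the $k$th
write on a channel comes before the $k$th read. That read therefore finds
the $k$th message at the head of the channel, with age $t-t'\in I$.
\end{proof}

\subsection{Undecidability with One Global Clock}

\begin{theorem}\label{thm:global}
Reachability is undecidable for two timed automata joined by one channel,
with one global clock and one private clock in all.
\end{theorem}

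\begin{proof}
As in \cite{AAK}, we start from a finite automaton $Q$ that writes to and
reads from its own queue, initially empty. It is undecidable whether $Q$
reaches a given state $f$ \cite{BZ83,Koz97}. We may assume that $f$ is
entered only with an empty queue, since $Q$ can first write a fresh letter
and read up to it. Coding letters by blocks of equal length, we may also
assume that there are two letters, which we name $2$ and $3$.

Let $y$ be the global clock and $c$ the channel. The reader $B$ has one
location and, for $j\in\{2,3\}$, a loop with guard $y=j$ that performs
$c?(j\in\Nat)$ and resets $y$. The writer $A$ is a copy of $Q$ with a
private clock $x$. Its writes and internal transitions get the guard
$x=0$. A read of $j$ becomes a $\nop$ with guard $x=j\wedge y=0$ that
resets $x$.

Suppose that $x=y=0$, as at the start, and consider the next transition of
$A$. If its guard is $x=0$, no time has passed and $B$ has not moved. If
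its guard is $x=j\wedge y=0$, the letters that $B$ has read in the
meantime add up to $j$. Any two letters add up to at least $4$, so $B$ has
read exactly one letter, namely $j$. In both cases one step of $Q$ has
been carried out, and $x=y=0$ again. Conversely, every step of $Q$ can be
carried out in this way. So $Q$ reaches $f$ if and only if $A$ does, and
$A$ enters $f$ with $x=y=0$ and $c$ empty.
\end{proof}

\subsection{Undecidability without Global Clocks}

\begin{theorem}\label{thm:three}
Reachability is undecidable for acyclic CTA with three one-clock automata,
two channels and no global clocks, for each orientation of the channels.
For the chain $\bullet\to\bullet\to\bullet$ it is undecidable even whether
the last automaton reaches a given location.
\end{theorem}

\subsubsection*{Counter Machines}
An \emph{$r$-counter machine} is a finite directed graph with a start
state $s_0$ and a final state $f\ne s_0$. For $1\le i\le r$, each edge $e$
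carries an integer $\delta_i(e)$ and an interval $I_i(e)\subseteq\Nat$. No
edge leaves $f$, and the edges into $f$ have $I_i(e)=\{0\}$ for all $i$.
The counter values along a path $e_1\cdots e_m$ from $s_0$ to $f$ are
\[
  v_i(k)=\delta_i(e_1)+\dots+\delta_i(e_k).
\]
The path is \emph{accepting} if $v_i(k)\in I_i(e_k)$ for all $i$ and $k$.
For $r=2$, updates in $\{-1,0,1\}$ and intervals $\{0\}$, $[1,\infty)$ and
$\Nat$, the existence of an accepting path is undecidable. This is the
halting problem for Minsky machines \cite{Min67} that clear their counters
before halting.

\subsubsection*{The Encoding}
Let $r\in\{1,2\}$ and $D=\max_{i,e}|\delta_i(e)|$. We use automata
$A_0,\dots,A_r$, where $A_i$ has the single clock $x_i$. For $i\ge1$ a
channel $c_i$ joins $A_0$ and $A_i$, in either direction. Put $\sigma_i=1$
if $A_i$ is its reader and $\sigma_i=-1$ if $A_i$ is its writer. The
messages are the edges of the machine. To \emph{exchange $e$ on $c_i$}
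means $c_i!e$ for the writer and $c_i?(e\in I_i(e))$ for the reader.

Every automaton has the states of the machine as locations and starts in
$s_0$. For each edge $e$ from $s$ to $s'$:
\begin{itemize}
\item $A_i$, for $i\ge1$, has a transition from $s$ to $s'$ with guard
  $x_i=D+\sigma_i\delta_i(e)$ that resets $x_i$ and exchanges $e$ on
  $c_i$;
\item $A_0$ has a fresh path of $r$ transitions from $s$ to $s'$. The
  first has guard $x_0=D$, resets $x_0$ and exchanges $e$ on $c_1$. If
  $r=2$, the second has guard $x_0=0$ and exchanges $e$ on $c_2$.
\end{itemize}

\begin{lemma}\label{lem:encoding}
If the machine has an accepting path, then the CTA reaches the
configuration with all automata in $f$, all clocks $0$ and all channels
empty. If the CTA reaches any configuration with all automata in $f$, then
the machine has an accepting path.
\end{lemma}

\begin{proof}
Consider local runs that all follow the same path $e_1\cdots e_m$ from
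$s_0$ to $f$. The guards say that $A_0$ exchanges $e_k$ at date $kD$, and
$A_i$ at date $kD+\sigma_iv_i(k)$. For either sign $\sigma_i$ we get, on
channel $c_i$,
\begin{equation}\label{eq:age}
  (\text{date of the $k$th read})-(\text{date of the $k$th write})=v_i(k).
\end{equation}
So these local runs are matched if and only if the path is accepting.

Given an accepting path, take the local runs that follow it and stop on
entering $f$. They exist because $D+\sigma_i\delta_i(e)\ge0$, and they all
have duration $mD$ because $v_i(m)=0$. Lemma~\ref{lem:match} gives the
required run.

Conversely, take a run that brings all automata to $f$. On each channel
the path followed by the reader is a prefix of the path followed by the
writer. No edge leaves $f$, so the two are equal. Thus all projections
follow one path. They are matched, so this path is accepting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
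Apply Lemma~\ref{lem:encoding} with $r=2$. In the chain
$A_1\to A_0\to A_2$, a reader that is in $f$ has read an edge into $f$,
and its writer entered $f$ by writing that edge. So if $A_2$ is in $f$,
all three automata are.
\end{proof}

\subsection{Decidability for Two Automata}\label{sec:two}

\begin{theorem}\label{thm:two}
Reachability for acyclic CTA with two automata and no global clocks is in
$\PSPACE$, and hence in $\EXPTIME$. With binary constants it is
$\PSPACE$-hard, even if each automaton has one clock.
\end{theorem}

There is at most one channel. Adding an unused one if necessary, let $c$
be the channel, $A$ its writer and $B$ its reader.

\paragraph*{Emptying the channel}
We first let $B$ remove the messages that are left at the end. For a
location target, add a $\nop$ from each location of $B$ that the target
allows to a new location, where $B$ can read any message of any age.
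Require $B$ to end there. For a target configuration with messages
$a_1,\dots,a_m$ of ages $t_1,\dots,t_m$, oldest first, add a new path from
the target location of $B$. It resets a fresh clock $z$ and then performs
$c?(a_1\in\{t_1\}),\dots,c?(a_m\in\{t_m\})$. Require $B$ to be at the end
of this path with $z=0$. In both cases require $c$ to be empty, and keep
the requirements on $A$ and on the old clocks.

A run to the old target extends to a run to the new one. Conversely,
erasing the new transitions from a run to the new target leaves a run to
the old one: $B$ takes no old transition after them, $A$ never inspects
$c$, and in the second case $z=0$ ensures that the unread messages end
with the right ages. So it suffices to decide whether a run ends with $c$
empty and with the two automata in a given set $F$ of pairs of vertices of
$\Reg(A)$ and $\Reg(B)$.

\paragraph*{The graph $G$}
The vertices of $G$ are the triples $(p,q,d)$, where $p$ is a vertex of
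$\Reg(A)$, $q$ is a vertex of $\Reg(B)$, and $d\in\Nat$ is called the
\emph{level}. The edges from $(p,q,d)$ lead to
\[
\begin{array}{ll}
(p',q,d) & \text{if } p\xrightarrow{\nop}p',\\
(p,q',d) & \text{if } q\xrightarrow{\nop}q',\\
(p',q,d-1) & \text{if } p\xrightarrow{\tick}p' \text{ and } d\ge1,\\
(p,q',d+1) & \text{if } q\xrightarrow{\tick}q',\\
(p',q',d) & \text{if } p\xrightarrow{c!a}p',\
            q\xrightarrow{c?(a\in I)}q' \text{ and } d\in I.
\end{array}
\]
A path is \emph{good} if it leads from a pair of initial vertices at level
$0$ to a pair in $F$ at level $0$.

\begin{lemma}\label{lem:graph}
Some run ends in $F$ with $c$ empty if and only if $G$ has a good path.
\end{lemma}

\begin{proof}
A good path interleaves a local run of $A$ with a local run of $B$ and
pairs the $k$th write with the $k$th read. The level is the number of
ticks made by $B$ minus the number made by $A$. At the $k$th pair it is
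therefore the date of the read minus the date of the write. So the two
local runs are matched, have equal duration, and contain as many reads as
writes. Lemma~\ref{lem:match} gives the run.

Conversely, given the run, cut its projections at the channel operations.
Write them as $\alpha_0\,{!_1}\,\alpha_1\cdots{!_m}\,\alpha_m$ for $A$ and
$\beta_0\,{?_1}\,\beta_1\cdots{?_m}\,\beta_m$ for $B$, and interleave them
as
\[
  \beta_0\alpha_0\,({!_1},{?_1})\,\beta_1\alpha_1\cdots
  ({!_m},{?_m})\,\beta_m\alpha_m .
\]
In each block $\beta_k\alpha_k$ the level first rises and then falls. It
ends at the age with which the next message is read, or at $0$ if $k=m$.
So it is never negative, the tests $d\in I$ succeed, and the path is good.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $R$ be the number of pairs $(p,q)$. A shortest good path stays at
levels at most $K+R^2$.
\end{lemma}

\begin{proof}
Suppose not. Levels change by at most $1$ along an edge, so we can fix a
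position on the path at level $H=K+R^2+1$. For $K<h\le H$, let $P_h$ be
the segment from the last visit to level $h$ at or before this position to
the first such visit at or after it. Then $P_h$ stays at levels at least
$h$, and it properly contains $P_{h'}$ whenever $h<h'$.

There are $R^2+1$ segments. Hence two of them, $P_h$ and $P_{h'}$ with
$h<h'$, begin with the same pair $(p,q)$ and end with the same pair
$(p',q')$. Replace $P_h$ by a copy of $P_{h'}$ with all levels lowered by
$h'-h$. The lowered levels still exceed $K$, so no test $d\in I$ changes
its outcome. This gives a shorter good path, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemmas~\ref{lem:graph} and~\ref{lem:cut} it suffices to search $G$ up
to level $K+R^2$. Since $K$ and $R$ are at most exponential in the input,
these vertices have polynomial size. Edges and membership in $F$ can be
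checked in polynomial time. Exhaustive search thus takes exponential time,
and guessing the path vertex by vertex takes polynomial space. As
$\mathsf{NPSPACE}=\PSPACE$ \cite{Sav70}, the upper bound follows.

For the lower bound we use a theorem of Fearnley and Jurdzi\'nski
\cite{FJ}: it is $\PSPACE$-hard to decide whether an automaton with one
counter confined to $[0,b]$, with integer updates and interval guards, all
in binary, can go from its initial state with value $0$ to a given state
with a given value. Split each of its transitions into an edge for the
guard and an edge for the update, the latter with interval $[0,b]$. Add an
edge from the given state to a new state $f$ that subtracts the given
value and has interval $\{0\}$. The result is a $1$-counter machine, and
Lemma~\ref{lem:encoding} with $r=1$ turns it in polynomial time into a CTA
with two one-clock automata.
\end{proof}

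\section{Bounded Context Switching}

We now allow any topology and any number of global clocks. A
\emph{$c$-context} is a sequence of steps, possibly empty, in which every
read is from the channel $c$ and no write is to $c$. We add one unused
channel, so that every sequence without reads is a context. The contexts
of \cite{AAK} are special cases of these, in which a single automaton
performs all channel operations. A CTA is \emph{bounded context} if, for
some $k$, each of its runs splits into at most $k$ contexts.

\begin{theorem}\label{thm:context}
Given a CTA, a target and $k\in\Nat$, one can decide whether the target is
reached by a run that splits into at most $k$ contexts. Reachability is
decidable for bounded context CTA.
\end{theorem}

\paragraph*{Channels as words}
Let $S$ be the finite set of \emph{control states}, each of which gives
all locations and all clock values, with $\infty$ for values above $K$.
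Represent a channel by a word over $\Gamma=\Sigma\cup\{\tick\}$, oldest
letter first, so that the age of a message is the number of ticks to its
right. A tick appends $\tick$ to every channel, and $c!a$ appends $a$ to
$c$. The read $c?(a\in I)$ turns the content $\tick^jaw$ of $c$ into $w$,
provided that the number $|w|_\tick$ of ticks in $w$ lies in $I$. From now
on a configuration is a control state together with one word $w_d$ for
each channel $d$.

A set of configurations is \emph{recognisable} if it is a finite union of
sets $\{s\}\times\prod_dL_d$ with $s\in S$ and all $L_d\subseteq\Gamma^*$
regular. Targets are recognisable, because the words that represent a
given channel content form a language $\tick^*w$. Let $\Pre_c(X)$ be the
set of configurations from which some $c$-context leads into $X$.

\begin{lemma}\label{lem:pre}
If $X$ is recognisable, then so is $\Pre_c(X)$, effectively.
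\end{lemma}

\begin{proof}
Choose a morphism $\varphi$ from $\Gamma^*$ to a finite monoid such that
$\varphi(w)$ determines $\min(|w|_\tick,K+1)$ and the membership of $w$ in
each language that occurs in $X$. A product of transition monoids will do.
Fix $s\in S$ and a monoid element $m_d$ for each channel $d\ne c$. We
describe a nondeterministic finite automaton that, on input $w_c$,
simulates the $c$-contexts from any configuration $(s,(w_d)_d)$ with
$\varphi(w_d)=m_d$ for all $d\ne c$.

No message is written to $c$, so its content is always $u\tick^t$, where
$u$ is the unread input and $t$ is the time elapsed. The automaton stores
the control state, the image under $\varphi$ of each other channel, the
element $\varphi(\tick^t)$, and a guess $m$ for $\varphi(u)$. The first
guess is arbitrary. On consuming a letter $b$, the automaton replaces $m$
by any $m'$ with $m=\varphi(b)m'$, and at the end of the input it requires
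$m=\varphi(\varepsilon)$. By backward induction, all guesses in an
accepting computation are correct.

Ticks, writes and $\nop$ transitions update the stored data and consume no
input. A read $c?(a\in I)$ consumes a word $\tick^ja$ and then checks the
age using $\varphi(u)\varphi(\tick^t)$. Between steps, the stored data
determine whether the current configuration lies in $X$. If it does, the
automaton may stop simulating, consume the rest of its input and accept.

Let $L$ be the language accepted. A configuration with the fixed $s$ and
$m_d$ lies in $\Pre_c(X)$ if and only if $w_c\in L$. So $\Pre_c(X)$ is the
union of the sets $\{s\}\times L\times\prod_{d\ne c}\varphi^{-1}(m_d)$
over the finitely many choices of $s$ and $(m_d)_{d\neq c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
Let $X_0$ be the target and $X_{j+1}=\bigcup_c\Pre_c(X_j)$. Compute $X_k$
by Lemma~\ref{lem:pre} and check whether it contains an initial
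configuration. This also decides reachability for a bounded context CTA
whose bound is given.

If the bound is not given, it can be found by trying $k=1,2,\dots$ in
turn. The sequences of operations that split into at most $k$ contexts
form a regular language, so a finite monitor added to $S$ detects the runs
that do not split in this way. A shortest such run has $k+1$ contexts.
Hence the procedure above decides whether there is one.
\end{proof}

\section{Discussion}

The border between two and three automata has a single cause. By
Lemma~\ref{lem:match}, the only timing condition that a channel imposes is
on a difference of two dates. One such difference can be kept small
(Lemma~\ref{lem:cut}), while two of them can be made to follow the
counters of a Minsky machine (equation~\eqref{eq:age}).

Our upper bounds rely on discrete time; for dense time we refer to
\cite{Cle18}. The procedure for Theorem~\ref{thm:context} aims at a short
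proof and not at efficiency. Each application of Lemma~\ref{lem:pre} may
cost an exponential, and we claim only decidability, as does \cite{AAK}.

\end{document}
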